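# Beyond Never-Wrong Learners: Co-Training under Expansion and PQ Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Co-training learns from unlabeled pairs whose two views share a label. It is known to succeed on *expanding* data if each view has a learner that is never confident but wrong. Few classes have such a learner. It has been open what can replace this requirement, and whether linear separators can be co-trained efficiently without an independence-type assumption.

We show that the replacement is PQ learning, the model of classification with abstention under arbitrary covariate shift. For fixed expansion and coverage, a class can be co-trained in polynomial time, with an error guarantee on all distributions, if and only if it is PQ learnable. For linear separators the answer is negative even if expansion is promised. Under the Learning with Errors (LWE) assumption, no polynomial-time algorithm in dimension $d$ beats random guessing by a constant. This holds with $d^{0.99}$ labels, centered data, margin $1/d$ and expansion $d^{-0.01}$, although one label suffices for an unbounded algorithm. Under subexponential LWE, hardness persists when the positive class has constant expansion.

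## 1 Introduction

Consider classifying web pages from two views: the text of a page and the text of the links pointing to it. Suppose either view determines the label, and a hand-written rule labels a few pages from their text. Co-training (Blum and Mitchell, 1998) uses those pages to train a classifier on links. That classifier labels more pages, which train a better classifier on text, and so on.

Two things can go wrong. The process may stall, or it may spread its own mistakes. Balcan, Blum and Yang (2004) rule out the first with a weak condition on the data called *expansion*. They rule out the second by assuming learners that are never confident but wrong, and they treat other learners only heuristically.

This assumption already excludes halfplanes. Suppose the positive training examples lie on a circle. Every unseen point of the circle can be cut off by a consistent halfplane, so a never-wrong learner must abstain on all of them. Accordingly, efficient co-training algorithms for linear separators have relied on the views being independent, or weakly dependent, given the label. Whether independence can be dropped is one of the COLT open problems of Blum and Balcan (2007).

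Our starting point is an idea of Goldwasser, Kalai, Kalai and Montasser (2020). Their learner has labeled examples from $P$ and *unlabeled* examples from an arbitrary $Q$. It keeps its errors rare under $Q$, and is charged for abstentions only under $P$. One step of co-training has this form. The examples labeled by the other view are $P$, and the whole unlabeled pool is $Q$. Errors must be rare under $Q$, because the next training set is drawn from it. Abstentions need only be rare under $P$, because expansion supplies the growth.

The same viewpoint locates the obstacle. If $Q$ looks like $P$ but contains additional points of the opposite label, an efficient learner cannot know where to stop. Our lower bounds are built from such steps.

**A note of caution.** We assume throughout that the two views have exactly the same label. Our upper bound does not address noisy views.

### 1.1 Co-training model and guarantees

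Fix a class $C$ of functions $X\to\{-1,+1\}$. An instance consists of $f_1,f_2\in C$ and a distribution $D$ on pairs $(x_1,x_2)$ with $f_1(x_1)=f_2(x_2)$. This common value is the label. A *selective classifier* outputs a label or $\bot$, and is *confident* where it outputs a label. The learner receives unlabeled pairs and a *seed*: a selective classifier for the first view that never contradicts $f_1$.

Given $S_1,S_2\subseteq X$, call a pair *in* if $x_1\in S_1$ and $x_2\in S_2$, *out* if neither holds, and *split* otherwise. For $\alpha\in(0,1]$, a finite measure $\nu$ on pairs is *$\alpha$-expanding* if, for all $S_1,S_2$,
$$\nu(\text{split})\ \ge\ \alpha\min\{\nu(\text{in}),\nu(\text{out})\}.\tag{1}$$

The algorithm of Balcan, Blum and Yang needs expansion only to make progress. Its confident predictions are correct on any distribution. The next definition keeps this property, up to an arbitrarily small error.

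**Definition 1.1 (Safe co-training).** An algorithm *safely $(\alpha,\rho)$-co-trains* $C$ if, for every instance, seed and $\epsilon,\delta>0$, it outputs selective classifiers $g_1,g_2$ such that with probability at least $1-\delta$:

1. For $v=1,2$, $\Pr_D[g_v(x_v)=-f_v(x_v)]\le\epsilon$.
2. For every $\alpha$-expanding measure $\nu\le D$ under which the seed is confident on mass at least $\rho$, the pairs on which $g_1$ or $g_2$ abstains have $\nu$-mass at most $\rho$.

It is *efficient* if its running time is polynomial in $1/\epsilon$, $1/\delta$ and the size of the problem.

The learner is not told $\nu$, and the rest of $D$ is arbitrary. Theorem 5.3 shows that efficient safe co-training is possible for every fixed $\alpha,\rho$ exactly when $C$ is PQ learnable. We also present the following.

**The price of error propagation.** For constant $\rho$, our running time is a polynomial of degree $2^{O(1/\alpha)}$. Any algorithm that uses the PQ learner as a black box needs degree $2^{\Omega(1/\alpha)}$ (Theorem 5.4).

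**Linear separators.** Under LWE, linear separators cannot be co-trained in time polynomial in $d$ and $1/\alpha$, even without the safety requirement and with arbitrary hypotheses (Theorem 5.5). This answers the general question of Blum and Balcan in the negative.

**Constant expansion.** Under subexponential LWE, the problem remains hard when the positive class is $1/13$-expanding and the seed covers half of the data (Theorem 5.6). So PQ learnability cannot be weakened to PAC learnability, even when all parameters are absolute constants.

**Organization.** Section 2 discusses earlier work, and Sections 3 and 4 give the setting. Section 5 presents the algorithm and results. Longer proofs are in the appendices.

## 2 Related work

We first discuss co-training and PQ learning, and then the sources of our cryptographic tools.

**Co-training under expansion.** Condition (1) and the growth argument in Appendix A are due to Balcan, Blum and Yang (2004). Their learners must learn from positive examples alone, a severe restriction (Natarajan, 1987). Wang and Zhou (2017) analyze co-training through the disagreement between the two classifiers. Wei et al. (2021) and Lang et al. (2024) use related expansion conditions to bound the error of a classifier that is given to fit its pseudo-labels and to be consistent. Kumar et al. (2020) study compounding errors in gradual self-training.

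**Co-training linear separators.** Balcan and Blum (2010) learn from one label in polynomial time when the views are independent given the label. The strongest published result we know of is by Blum and Mansour (2017). They need only weak dependence, for homogeneous separators with inverse-polynomial margin and center of mass at the origin. Theorem 5.5 meets all of these side conditions, so weak dependence cannot be relaxed to inverse-polynomial expansion. Flaxman showed that finding a consistent separator on which the views agree is NP-hard (see Blum and Balcan, 2007). That result does not address other hypotheses or expanding data.

**PQ learning.** Goldwasser et al. (2020) introduced the model. Their Rejectron algorithm PQ-learns any class of bounded VC dimension using an empirical risk minimization (ERM) oracle. Kalai and Kanade (2021) proved PQ learning equivalent to reliable learning, and Klivans et al. (2026) relate it to testable learning with distribution shift. Lee, Mehrotra and Zampetakis (2026) use unlabeled reference data to get around the limits of positive-only learning in a single view.

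**Hardness from lattices.** LWE, and the idea of hiding a bit by shifting an LWE sample, are due to Regev (2009). Lemma C.1 is a form of modulus switching (see Brakerski et al., 2013). Diakonikolas et al. (2022) and Tiegel (2023) derive hardness for halfspaces with Massart and agnostic noise. Our proof of Theorem 5.6 adapts their use of periodic labels and polynomial features, including the removal of boundary values by Diakonikolas et al. The path construction in Theorem 5.5 is, to our knowledge, new.

## 3 Preliminaries and notation

The domain $X$ is countable. Classes are indexed by a size parameter $d$, which is the dimension for linear separators, and "polynomial" includes polynomial in $d$. Seeds and hypotheses can be evaluated in polynomial time. We write $|u|_p$ for the distance from $u$ to the nearest multiple of $p$.

For a selective classifier $g$ and target $f$, let
$$\operatorname{rej}_P(g)=\Pr_P[g(x)=\bot],\qquad \operatorname{err}_Q(g)=\Pr_Q[g(x)=-f(x)].$$
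A *PQ learner* with sample size $n(\cdot)$ receives $\xi\in(0,1)$, $n(\xi)$ examples from $P$ labeled by $f$, and $n(\xi)$ unlabeled examples from $Q$. For all $P,Q$ and $f\in C$, its output satisfies $\operatorname{rej}_P+\operatorname{err}_Q\le\xi$ with probability at least $1-\xi$. The class is *PQ learnable* if the sample size and running time are polynomial in $d$ and $1/\xi$.

**Assumption 3.1 (LWE).** There are polynomially bounded integers $q(n)$ and $B(n)\ge1$ with $q\ge n^4B$, and an efficiently samplable distribution $\chi$ on the integers in $[-B,B]$, with the following property. Let $s$ be uniform in $\{0,1\}^n$. No polynomial-time algorithm has non-negligible advantage in distinguishing independent samples
$$(a,\ \langle s,a\rangle+e \bmod q),\qquad a\text{ uniform in }\mathbb Z_q^n,\quad e\sim\chi,$$
from uniform samples. The *subexponential* version says that, for large $n$, no algorithm running in time $2^{n^{0.9}}$ has advantage $1/2$.

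The usual choice of $\chi$ is a Gaussian with a negligible tail removed. LWE with binary secrets is then as hard as standard LWE, up to a logarithmic factor in the dimension and a polynomial factor in the noise (Brakerski et al., 2013; Micciancio, 2018).

## 4 Co-training with abstention

### 4.1 Co-training under a promise

Let $D^+$ and $D^-$ be the restrictions of $D$ to positive and negative pairs, without normalization. In the *promise problem*, $D^+$ is $\alpha$-expanding and the seed is confident on $D^+$-mass at least $\rho$. The learner must output a classifier of pairs with small error under $D$. Nothing is required when the promise fails.

A safe algorithm solves this problem. Predict $g_1(x_1)$, replacing $\bot$ by $-1$. Taking $\nu=D^+$ shows that the error is at most $\epsilon+\rho$, and one may always run the algorithm with a smaller $\rho$. Our upper bound is for safe co-training, while all three lower bounds apply to the easier promise problem.

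### 4.2 Certifying expansion

We verify expansion by the standard method of canonical paths. Fix a point $x_0$, called the *hub*. A *route* is a finite sequence of pairs in which consecutive pairs have the same first view or the same second view, and the last pair has first view $x_0$.

**Lemma 4.1.** Assign to each pair $z$ in the support of $\nu$ a possibly random route starting at $z$. Suppose that for every pair $z'$,
$$\sum_z\nu(z)\Pr[z'\text{ lies on the route of }z]\ \le\ \nu(z')/\alpha .$$
Then $\nu$ is $\alpha$-expanding.

*Proof.* Complementing both $S_1$ and $S_2$ exchanges in and out, so assume $x_0\notin S_1$. Then no route ends at an in pair. If a route starts at an in pair, its first pair that is not in shares a view with an in pair, and so is split. Summing the hypothesis over split $z'$ gives $\nu(\text{in})\le\nu(\text{split})/\alpha$. ∎

We call the left side of the hypothesis the *load* on $z'$.

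## 5 Algorithms and guarantees

Let $\mathcal L$ be a PQ learner for $C$ with sample size $n(\cdot)$. Set
$$\zeta=\frac{\alpha\rho}{16},\q\qquad T=1+\Big\lceil\frac5\alpha\ln\frac2{\rho^2}\Big\rceil,\qquad \xi_T=\min\Big\{\frac\epsilon2,\frac\delta{12},\zeta\Big\}.$$
Working backward from $t=T$, set
$$M_t=\Big\lceil\frac{n(\xi_t)}{\zeta\xi_t}\Big\rceil,\qquad \xi_{t-1}=\frac{\xi_t}{2M_t}.$$
Each round is thus accurate enough that the next round is unlikely to see any of its mistakes.

---

**Relay**(seed, $\alpha,\rho,\epsilon,\delta$):

- Let $g_1$ be the seed and $g_2\equiv\bot$.
- For $t=1,\dots,T$:
  1. For each view $v$, draw $M_t$ fresh pairs and keep those on which $g_{3-v}$ is confident.
  2. If fewer than $n(\xi_t)$ are kept, let $g'_v\equiv\bot$. Otherwise run $\mathcal L$ with parameter $\xi_t$ to get $g'_v$. Its training set is the first $n(\xi_t)$ kept examples $(x_v,g_{3-v}(x_{3-v}))$. Its unlabeled set is view $v$ of $n(\xi_t)$ fresh pairs.
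  3. For both views, extend $g_v$ by using $g'_v$ wherever $g_v$ abstains.
- Return $g_1,g_2$.

---

**Lemma 5.1 (Computational efficiency).** If $\mathcal L$ runs in polynomial time and $n(\xi)\le(d/\xi)^c$ for $\xi\le1/16$, then Relay runs in time $\big(2d/(\epsilon\delta\alpha\rho)\big)^{2^{O(T)}}$, where the hidden constant depends on $\mathcal L$.

*Proof.* Since $\xi_t\le\zeta\le1/16$, we have $M_t\le2n(\xi_t)/\xi_t^2$. Hence
$$d/\xi_{t-1}\le4(d/\xi_t)^{c+3}\le(d/\xi_t)^{c+4}.$$
Iterate this $T$ times. Each $g_v$ is a list of at most $T+1$ classifiers, so it can be evaluated within the same bound. ∎

**Theorem 5.2 (Co-training guarantees).** For all $\alpha,\rho\in(0,1]$, Relay safely $(\alpha,\rho)$-co-trains $C$.

There is a converse, which needs only one setting of the parameters.

**Theorem 5.3 (Characterization).** The following are equivalent.

- (a) $C$ is PQ learnable.
- (b) For every fixed $\alpha,\rho$, an efficient algorithm safely $(\alpha,\rho)$-co-trains $C$.
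- (c) An efficient algorithm safely $(1,1/8)$-co-trains $C$.

Both theorems are proved in Appendix A. With Rejectron as $\mathcal L$, statement (b) holds for every class of polynomial VC dimension with an efficient ERM. By Kalai and Kanade (2021), it holds precisely for the efficiently reliably learnable classes.

The degree in Lemma 5.1 grows quickly with $1/\alpha$. For black-box algorithms this is unavoidable.

**Theorem 5.4 (Black-box lower bound).** Fix an integer $L\ge3$. Consider an algorithm whose only access to the class is through a PQ learner. For all large $m$, there are

- a class and a PQ learner for it with $n(\xi)=O_L(m/\xi^5)$, and
- a promise instance with $\alpha=1/(4L)$ and $\rho=1/4$,

such that the following holds. If the algorithm draws and submits fewer than $m^{2^{L-3}}$ examples in total, its error exceeds $1/10$ with probability $1-o(1)$.

**Linear separators.** The remaining lower bounds apply to all polynomial-time algorithms. The margin of $w$ is the minimum of $|\langle w,x\rangle|/(\|w\|\|x\|)$ over views $x$ in the support.

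**Theorem 5.5 (Linear separators).** Assume LWE and fix $\beta,\gamma\in(0,1/2)$. Consider instances in $\mathbb R^d$ in which:

1. $f_1=f_2$ is a homogeneous linear separator with margin at least $1/d$;
2. $D$ is invariant under negating both views, so it is centered and its classes are balanced;
3. both $D^+$ and $D^-$ are $d^{-\beta}$-expanding;
4. the seed is confident on mass at least $\gamma/4$ in each class.

No polynomial-time algorithm, given the seed, unlabeled pairs and $d^{1-\beta}$ random labeled pairs, achieves error at most $1/2-\gamma$ with probability $2/3$ on all such instances.

The number of labels is nearly tight, since linear programming reaches any constant error from $O(d)$ labels.

Without a time limit, one label suffices. Choose a separator on which the views agree throughout a polynomial-size unlabeled sample, and which labels between $1/3$ and $2/3$ of that sample positive. By VC bounds and (1), it is nearly constant on each class. The two constants differ because the classes are balanced, and one label fixes the sign.

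*Proof sketch for Theorem 5.5.* Each of exponentially many points $x$ has its own path, running from a known positive example to a known negative one. The label changes at a position determined by $\langle s,x\rangle$. The unlabeled data contain random edges of these paths, but never an edge on which the label changes.

An LWE sample reveals the position modulo $p$, which is enough to discard that edge. It also discards a periodic set of harmless edges, which would destroy expansion. We therefore use two moduli, chosen so that their discarded sets meet only at the true position. The learner almost never sees the same path twice, and the edges it does see look uniformly random. Appendix C gives the full proof. ∎

**Theorem 5.6 (Constant expansion).** Assume subexponential LWE. No polynomial-time algorithm solves the promise problem for linear separators with $\alpha=1/13$, $\rho=1/2$, error $1/100$ and success probability $2/3$.

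## 6 Conclusions

Expansion lets confidence spread through unlabeled data. Keeping it from crossing the decision boundary is a separate computational task, and for safe co-training that task is PQ learning. For linear separators, promising expansion does not make the difficulty go away.

Two cases remain outside our results. The converse in Theorem 5.3 uses safety, so we do not characterize the promise problem for every class. We also do not prove hardness for linear separators when *both* classes have constant expansion.

## Broader Impact

Systems that train on their own predictions can amplify rare mistakes. Abstention limits this, but a group that the seed does not reach may receive no predictions at all. Our hard instances are artificial, and they do not show that co-training fails on natural data.

## A Relay analysis

We first bound errors, without using expansion. We then bound abstentions, and finally prove the converse.

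### A.1 Proof of Theorem 5.2

**Errors.** Call the step for view $v$ in round $t$ *good* if
$$\Pr_D[g'_v(x_v)=-f_v(x_v)]\le\xi_t,\qquad \Pr_D[g_{3-v}(x_{3-v})\ne\bot,\ g'_v(x_v)=\bot]\le\zeta.\tag{2}$$
Condition on the earlier rounds, and suppose all their steps were good. Since $\xi_{j-1}\le\xi_j/2$, each current classifier has error at most $\sum_{1\le j<t}\xi_j\le2\xi_{t-1}$.

Let $\pi$ be the probability that $g_{3-v}$ is confident. If $\pi=0$, the step is good. Otherwise let $P$ be the law of $x_v$ conditioned on that event, and let $Q$ be the law of $x_v$. Consider three bad events.

- Some kept example is mislabeled. This has probability at most $2\xi_{t-1}M_t=\xi_t$.
- Enough examples are kept, but $\mathcal L$ would violate its guarantee if run on them with their true labels. Given which positions are kept, the kept examples are independent draws from $P$. So this has probability at most $\xi_t$.
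- We have $\pi\ge\zeta$, but too few examples are kept. The expected number of draws needed is at most $n(\xi_t)/\zeta$. By Markov's inequality, this has probability at most $\xi_t$.

If none of these occurs, (2) holds. Its second part is automatic when $\pi<\zeta$, and otherwise follows from $\operatorname{rej}_P(g'_v)\le\xi_t\le\zeta$.

All steps are therefore good with probability at least $1-6\sum_t\xi_t\ge1-12\xi_T\ge1-\delta$. In that case both final errors are at most $2\xi_T\le\epsilon$.

**Abstentions.** Suppose all steps are good, and fix $\nu$ as in Definition 1.1. Take $S_1,S_2$ to be the confident sets after round $t$. Let $a_t$ be the $\nu$-mass of in pairs, $b_t$ the mass of all other pairs, and $c_t$ the mass of split pairs. By (1), $c_t\ge\alpha\min\{a_t,b_t-c_t\}$, and hence
$$c_t\ge\tfrac\alpha2\min\{a_t,b_t\}.$$
By (2) and $\nu\le D$,
$$a_1\ge\rho-2\zeta\ge\rho/2,\qquad a_{t+1}\ge a_t+c_t-2\zeta .$$
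Confident sets only grow, so $a_t$ is nondecreasing and $b_t$ is nonincreasing.

Suppose $b_T>\rho$. Then $\min\{a_t,b_t\}\ge\rho/2$ for $1\le t\le T$. Since $2\zeta=\alpha\rho/8$,
$$a_{t+1}-a_t=b_t-b_{t+1}\ge\tfrac\alpha4\min\{a_t,b_t\}.$$
So each round multiplies $a_t/b_t$ by at least $1+\alpha/4\ge e^{\alpha/5}$. It follows that
$$a_T/b_T\ge(\rho/2)e^{\alpha(T-1)/5}\ge1/\rho,$$
contradicting $a_T\le1$ and $b_T>\rho$. ∎

### A.2 Proof of Theorem 5.3

Lemma 5.1 and Theorem 5.2 show that (a) implies (b), which includes (c). Assume (c), and fix $P,Q,f$ and $\xi$.

Start with $G\equiv\bot$ and perform at most $J=\lceil8\ln(8/\xi^2)\rceil$ stages. At the start of a stage, estimate $r=\operatorname{rej}_P(G)$ to within $\xi/8$, with failure probability at most $\xi/(8J)$. Stop if the estimate is at most $\xi/4$.

Otherwise let $P'$ be $P$ conditioned on $G=\bot$. Draw one labeled example $(x_0,y_0)$ from $P'$, and let the seed label only $x_0$. Define $D$ as follows.

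- With probability $1/2$, draw a labeled example $(x,y)$ from $P'$. Output $(x_0,x)$ if $y=y_0$, and $(x_0,x_0)$ otherwise.
- With probability $1/2$, draw $x\sim Q$ and output $(x,x)$.

This is a valid instance with $f_1=f_2=f$. Run the co-trainer with $\epsilon=\delta=\xi/(8J)$, and extend $G$ by $g_2$ wherever $G$ abstains.

With probability at least $1-\xi/4$, no estimate and no run fails. Then each stage has $\operatorname{err}_Q(g_2)\le2\epsilon$, so $\operatorname{err}_Q(G)\le\xi/4$. Also, stopping early implies $r\le\xi/2$.

To measure progress, let
$$\nu(x_0,x)=\tfrac12P'(x)\,\mathbf 1[f(x)=y_0].$$
Then $\nu\le D$. All its pairs have the same first view, so it is $1$-expanding by Lemma 4.1. With probability at least $1/2$, the label $y_0$ has $P'$-mass at least $1/2$. In that case $\nu$ has mass at least $1/4$, all of it seeded. A successful run then makes $g_2$ confident on $\nu$-mass at least $1/8$, hence on $P'$-mass at least $1/4$. This multiplies $r$ by at most $3/4$.

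Let $E$ be the event that all $J$ stages are completed without failure. The final $r$ satisfies
$$\mathbb E[r\mathbf 1_E]\le(7/8)^J\le\xi^2/8,$$
so $\Pr[E\text{ and }r>\xi/2]\le\xi/4$.

Finally, as long as the estimates are correct, a draw from $P'$ costs at most $8/\xi$ draws from $P$ in expectation. By Markov's inequality, a polynomial budget suffices except with probability $\xi/4$. Altogether $\operatorname{rej}_P(G)+\operatorname{err}_Q(G)\le\xi$ with probability at least $1-\xi$. ∎

## B Proof of the black-box lower bound

*Proof of Theorem 5.4.* The instance is a chain of cells along which the fraction of negative points slowly becomes visible.

**Instance.** Cell $0$ is a single positive point, which is the hub and the only point labeled by the seed. Cells $1,\dots,L$ have $U$ points each, where $U$ is sufficiently large in terms of $m$ and $L$. Set
$$q_L=1/2,\qquad q_{t-1}=q_t^2/\sqrt m\quad(2\le t\le L),\qquad q_0=0.$$
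Then $1/q_1\ge m^{(2^{L-1}-1)/2}\ge m^{2^{L-3}}$. Choose $f$ by making each point of cell $t$ negative independently with probability $q_t$. Let $C=\{f\}$. With probability $1-o(1)$, each of the cells $1,\dots,L$ contains both labels.

A pair of *type $t$* is negative with probability $q_t$. For $t<L$, it consists of independent uniform points with that label from cells $t$ and $t+1$, with the even-numbered cell as the first view. For $t=L$, it is $(x,x)$ for a uniform point $x$ with that label in cell $L$. Types $0$ and $L$ each have probability $1/4$. The other types share the remainder equally.

Route a positive pair down the chain, choosing a uniform positive point in each lower cell. The load on the positive pairs of any one type is uniform and totals at most $1$. Each type has positive mass at least $1/(4L)$. By Lemma 4.1, $D^+$ is $1/(4L)$-expanding.

**Learner.** On input $\xi$, let $k=\lceil m/\xi^2\rceil$. Define a *default* classifier as follows.

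- On a training point, it repeats the first label supplied for that point.
- On any other point $x$, it abstains if the cell of $x$ has fewer than $k$ distinct training points, or if $x$ has frequency above $1/k$ in the unlabeled set.
- Everywhere else it predicts $+1$.

The learner *reveals* $f$ if all training labels agree with $f$ and the default errs on more than a $\xi/4$ fraction of the unlabeled set. Otherwise it returns the default.

This is a PQ learner with $n(\xi)=\lceil Am/\xi^5\rceil$, for a sufficiently large constant $A=A(L)\ge8L$. Indeed, the default's rejection set contains no training point, and it differs from a union of cells in at most $k(L+2)$ points. Such sets have VC dimension $O_L(k)$, so uniform convergence gives $\operatorname{rej}_P\le\xi/4$. Given the training sample, the default's error set is a fixed set with at most $k$ points removed. Uniform convergence on the unlabeled sample therefore gives $\operatorname{err}_Q\le\xi/2$ whenever the default is returned. Both bounds hold with probability at least $1-\xi$.

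**The target is not revealed.** As $U\to\infty$, the sampled pairs use distinct points and the negative fraction of cell $t$ tends to $q_t$. Up to $o(1)$ in total variation, we may therefore choose the sampled points first and their labels afterward. Given the sample, the labels within cell $t$ are then independent, and each is negative with probability $q_t$ or $q_{t-1}$.

Run the algorithm with every call answered by the default. Given the sample, its calls are independent of these labels. A call would reveal $f$ only if, for some $t\in\{1,\dots,L\}$, both of the following hold.

1. At least $k$ distinct training points lie in cell $t$, and all are labeled correctly.
2. The negative points of cell $t$ with frequency at most $1/k$ have total frequency above $\xi/(4L)$.

There are three cases.

- If $q_t\le\xi/(8L)$, Hoeffding's inequality bounds the probability of condition 2 by $\exp(-2k\xi^2/(64L^2))\le\exp(-m/(32L^2))$.
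- If $q_t>\xi/(8L)$ and $t\ge2$, each supplied label is wrong with probability at least $q_{t-1}$. Condition 1 then has probability at most $\exp(-kq_{t-1})\le\exp(-\sqrt m/(64L^2))$.
- If $q_t>\xi/(8L)$ and $t=1$, then $n(\xi)\ge1/q_1$, which exceeds the budget.

There are only polynomially many calls. With probability $1-o(1)$, none reveals $f$, and the real run equals the simulated one. The output of the simulated run is independent of the unbiased labels of the unsampled points in cell $L$. Its error is therefore at least $1/8-o(1)$ with probability $1-o(1)$. Averaging over $f$ gives a fixed instance. ∎

## C Proofs of the lower bounds for linear separators

Both proofs need approximate values of $\langle s,x\rangle$ under several moduli, with the same distribution of $x$. Let $\eta=2n$, and assume throughout that $n$ is large.

**Lemma C.1 (Phase samples).** For integers $2\le p\le n^4$ and $W\ge1$, there is a procedure that uses at most $e^{np/W}$ input samples in expectation and outputs $(x,y)$, where $x$ is uniform in $\{-W,\dots,W\}^n$ and $y\in\mathbb Z_p$.

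- On LWE inputs with secret $s$, always $|y-\langle s,x\rangle|_p\le\eta$.
- On uniform inputs, $y$ is uniform and independent of $x$.

*Proof.* Replace each coordinate $z\in\{0,\dots,q-1\}$ of an input sample by $\lfloor(pz+j)/q\rfloor$, using an independent uniform $j\in\{0,\dots,p-1\}$. This maps the uniform distribution to the uniform distribution on $\mathbb Z_p$, and the result is within $1$ of $pz/q$. Call the resulting sample $(a',y)$. On LWE inputs,
$$|y-\langle s,a'\rangle|_p\le n+1+pB/q\le\eta.$$

Let $J=\lceil(2W+1)/p\rceil$. Choose each $x_i$ uniformly among the $J$ integers in $[-W,-W+Jp)$ congruent to $a'_i$ modulo $p$. Then $x$ is uniform on this larger box. Accept if all $x_i\le W$, and otherwise restart. The acceptance probability is at least $(1+p/(2W))^{-n}\ge e^{-np/W}$. ∎

In both reductions we cut off the learner and its hypothesis at their time bounds. We also cut off the total sampling cost at $n$ times its expected bound, which changes the outcome with probability $o(1)$.

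### C.1 Proof of Theorem 5.5

Set
$$\lambda=4\eta,\quad M=8n^2,\quad p_1=3\lambda M,\quad p_2=3\lambda(M+1),\quad W=np_2,\quad R=4nW.$$
The two moduli have the following property for integers $z$:
$$\lambda<|z|\le7nW\quad\Longrightarrow\quad |z|_{p_1}>\lambda\ \text{ or }\ |z|_{p_2}>\lambda.\tag{3}$$
To see this, suppose that $z$ has remainders $r_1,r_2\in[-\lambda,\lambda]$ modulo $p_1,p_2$. Their difference is a multiple of $3\lambda$, so they are equal. Hence $z-r_1$ is a multiple of $\operatorname{lcm}(p_1,p_2)=Mp_2=8nW$. Since $|z|\le7nW$, this forces $z=r_1$, a contradiction.

**Target.** Let $N=n^{\lceil21/\beta\rceil}$ and $d=N(n+2)+1$. The space has one hub coordinate, with unit vector $e_0$, and $N$ blocks of $n+2$ coordinates. For each block $i$, choose independent uniform $s_i\in\{0,1\}^n$ and $\sigma_i\in\{-1,+1\}$. The target vector $w$ has hub coordinate $1$ and entries $(2nW\sigma_i,\ s_i,\ -1)$ in block $i$.

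Fix a block $i$ and a point $x\in\{-W,\dots,W\}^n$. Let
$$u=2nW\sigma_i+\langle s_i,x\rangle .$$
Then $u$ has sign $\sigma_i$ and $nW\le|u|\le3nW$. For each multiple $\theta$ of $\lambda$ in $[-R,R]$, let $v_\theta$ have entries $(1,x,\theta)$ in block $i$ and zeros elsewhere. Thus $\langle w,v_\theta\rangle=u-\theta$. The *path* of $(i,x)$ is
$$e_0,\ v_{-R},\ v_{-R+\lambda},\ \dots,\ v_R,\ -e_0 .$$
It has $K=2R/\lambda+2=O(n^4)$ edges.

**Distribution.** Choose $i$ and $p\in\{p_1,p_2\}$ uniformly. Draw a phase sample $(x,y)$ for $s_i$, and put $y'=y+2nW\sigma_i$. Then $|y'-u|_p\le\eta$.

- With probability $1-\gamma$, take the *central pair* $(v_0,v_0)$.
- With probability $\gamma/2$, take $(e_0,e_0)$.
- With probability $\gamma/2$, choose a uniform edge of the path. If it is one of the two end edges, take it. If it is $(v_\theta,v_{\theta+\lambda})$, with midpoint $c=\theta+\lambda/2$, take it when $|y'-c|_p>\lambda/2+\eta$, and take $(e_0,e_0)$ otherwise.

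Finally, swap the views with probability $1/2$, and independently negate both with probability $1/2$. The seed labels $e_0$ positive and $-e_0$ negative. Properties 2 and 4 of the theorem are immediate.

**Agreement and margin.** If an inner edge is taken, then $|u-c|\ge|u-c|_p>\lambda/2$. So $u\notin[\theta,\theta+\lambda]$, and the two views have the same label. The same holds for end edges, since $|u|<R$.

Every view $v$ in the support therefore has $\langle w,v\rangle$ equal to a nonzero integer. Also $\|v\|\le2R$ and $\|w\|\le2nW\sqrt d$. The margin is $\Omega(n^{-10}d^{-1/2})$, which is at least $1/d$.

**Expansion.** Call an edge *solid* if it is an end edge or satisfies $|u-c|>\lambda$. For a solid inner edge, (3) gives a modulus with $|u-c|_p>\lambda=\lambda/2+2\eta$. Under that modulus the edge always passes its test.

Let $\mu=1/(N(2W+1)^n)$. Each solid edge, in each order and with each sign, has probability at least $\mu\gamma/(16K)$.

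Route each positive pair along its path, or negated path, in the direction away from $u$. Order the edges so that consecutive pairs share a view. The route reaches $e_0$, and we finish it with $(e_0,e_0)$. The starting pair lies entirely on one side of $u$. If it is an inner edge, every later inner edge has $|u-c|>3\lambda/2$. If it is central, every later inner edge has $|u-c|\ge nW$. So all later edges are solid.

The pairs belonging to one signed path have total probability at most $\mu/2$. The load on a solid edge is therefore at most $8K/\gamma$ times its probability. The pair $(e_0,e_0)$ has probability at least $\gamma/4$ and load at most $1/2$. Every other pair carries only its own mass.

By Lemma 4.1, $D^+$ is $\gamma/(8K)$-expanding, and $\gamma/(8K)\ge d^{-\beta}$. By symmetry, the same holds for $D^-$.

**Hardness.** Suppose an algorithm achieves error at most $1/2-\gamma$ with probability $2/3$. Central pairs have total probability $1-\gamma$, so on success its error rate on them is at most
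$$\frac{1/2-\gamma}{1-\gamma}\le\frac12-\frac\gamma2 .$$
Consider the experiment that draws the instance, runs the algorithm, and tests its output on $n$ fresh central pairs. The experiment *accepts* if the observed error is at most $1/2-\gamma/4$. It accepts with probability at least $2/3-o(1)$. The test needs no $s_i$, because the label of $\pm v_0$ is $\pm\sigma_i$.

Choose the block indices of the labeled examples first, and call those blocks *touched*. There are at most $d^{1-\beta}=o(N)$ of them. In the *ideal* experiment, unlabeled pairs from untouched blocks are generated using uniform inputs to Lemma C.1.

In the ideal experiment, $y'$ is uniform whatever $\sigma_i$ is. The algorithm's output is thus independent of the signs of the untouched blocks. Given that output, its error rates on the central pairs of these blocks are independent, lie in $[0,1]$, and have mean $1/2$. By Hoeffding's inequality, the ideal experiment accepts with probability $o(1)$.

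Now interpolate. Hybrid $j$ uses uniform inputs for the untouched blocks with $i\le j$. Given challenge samples, choose $j\in\{1,\dots,N\}$ uniformly and choose all signs $\sigma_i$. Simulate the blocks other than $j$ as in hybrid $j$, with secrets of our own. If block $j$ is touched, use a secret of our own there too. Otherwise feed the challenge samples to Lemma C.1 for that block.

This runs hybrid $j-1$ on LWE inputs and hybrid $j$ on uniform inputs. It takes polynomial time, since $e^{np/W}\le e$. Its advantage is at least $(2/3-o(1))/N$, contradicting Assumption 3.1. ∎

### C.2 Proof of Theorem 5.6

We use the embedding from Appendix A.2: positive examples are joined to a hub, and other examples are paired with themselves. To keep the promise, every positive point of the second kind must also be joined to the hub with comparable probability.

Set
$$k=\lceil n^{0.8}\rceil,\quad p_1=kn^2,\quad p_2=(k+1)n^2,\quad W=\lceil n^{1/4}\rceil p_1,\quad \kappa=\eta/p_1,\quad \tau=(k+1)p_1 .$$
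Then $1/p_1-1/p_2=1/\tau$. Write $u=\langle s,x\rangle$, and recall that $|\cdot|_1$ is the distance to the nearest integer.

We may assume $s\ne0$. Conditioning on all coordinates of $x$ except one with $s_i=1$ shows that each residue of $u$ modulo $p_1$ has probability $(1+o(1))/p_1$.

**Target.** Let $F$ be the set of integers $u$ for which some integer $j$ satisfies
$$|u/p_1-j|\le\tfrac18-\kappa\quad\text{and}\quad|u/p_2-j|\le\tfrac18-\kappa .$$
These conditions force $|u|\le\tau/4$, and hence $|j|\le k$. So $F$ is a union of at most $2k+1$ disjoint integer intervals $[a,b]$. The polynomial
$$\prod_{[a,b]}(2u-2a+1)(2u-2b-1)$$
is negative on $F$ and positive on all other integers.

Let $\phi(x)$ list the monomials in $x$ of degree at most $4k+2$. Add a hub coordinate with target weight $1$ and unit vector $e_0$. We obtain a linear separator in dimension $d=2^{O(n^{0.8}\log n)}$ under which $\phi(x)$ is negative exactly when $u\in F$.

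The standard deviation of $u$ is at most $W\sqrt n=o(\tau)$, so $|u|\le\tau/32$ with probability $1-o(1)$. Together with $|u/p_1|_1\le1/16$, this implies $u\in F$. Hence
$$\Pr[u\in F]\ge1/8-o(1).\tag{4}$$

**Boundary values.** Let $Z$ be the set of integers $u$ with $|u|\le\tau/2$ for which $|u/p_1|_1$ or $|u/p_2|_1$ lies in $[1/8-\kappa,\,1/8+\kappa]$. It is a union of $O(k)$ intervals of length $O(\eta)$, and it does not depend on $s$.

**Distribution.** Perform one of the following two tests, each with probability $1/2$. If the test fails, output $(e_0,e_0)$.

- *Hub test.* With probability $1/3$ each, let $p$ be $p_1$, $p_2$, or a uniform integer in $[p_1,p_2]$. Draw a phase sample $(x,y)$. If $|y/p|_1>1/8$, output $(e_0,\phi(x))$.
- *Diagonal test.* Draw a phase sample $(x,y)$ with modulus $p_1$. If $|y-z|_{p_1}>\eta$ for all $z\in Z$, output $(\phi(x),\phi(x))$.

The seed labels $e_0$ positive, and so covers mass at least $1/2$.

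If $u\in F$, then $|u/p|_1\le1/8-\kappa$ for every $p\in[p_1,p_2]$, and the hub test fails. Thus the two views always have the same label.

The diagonal test always fails when $u\in Z$. It can fail only when $u$ is within $2\eta$ of $Z$ modulo $p_1$, which has probability $O(k\eta/p_1)=o(1)$.

**Expansion.** We claim that the hub test passes with probability at least $1/12$, given any $x$ with $u\notin F\cup Z$. There are two cases.

*Case 1: $|u|\le\tau/2$.* The numbers $u/p_1$ and $u/p_2$ differ by at most $1/2$. If both were within $1/8-\kappa$ of an integer, it would be the same integer, and $u$ would lie in $F$. Since $u\notin Z$, one of them is farther than $1/8+\kappa$ from every integer. The test always passes under that modulus.

*Case 2: $|u|>\tau/2$.* As $p$ runs through the integers in $[p_1,p_2]$, the value $u/p$ traverses an interval of length above $1/2$. The steps have size at most $nW/p_1^2=o(1)$ and are equal up to a factor $1+o(1)$. The set $\{z:|z|_1>1/6\}$ occupies at least a third of any interval with length in $[1/2,1]$, and hence of any longer interval. So for large $n$, at least a quarter of the moduli have $|u/p|_1>1/6>1/8+\kappa$. This proves the claim.

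Route each positive pair $(\phi(x),\phi(x))$ in the support to $(e_0,\phi(x))$. By the claim, the first pair has at most $12$ times the probability of the second. Lemma 4.1 shows that $D^+$ is $1/13$-expanding.

**Hardness.** Given challenge samples, generate pairs as above and run the supposed algorithm. Let $H$ be the set of $x$ for which its output labels $(\phi(x),\phi(x))$ negative. Using $n$ fresh phase samples with modulus $p_1$, estimate
$$a=\Pr[x\in H],\qquad b=\Pr\big[x\in H\text{ and }|y/p_1|_1>1/8\big].$$
Accept if the estimate of $a$ is at least $0.1$ and the estimate of $b$ is at most $0.03$.

Suppose the inputs are LWE samples and the algorithm has error at most $1/100$. The diagonal test fails with probability $o(1)$, so $H$ differs from $\{x:u\in F\}$ on mass at most $0.02+o(1)$. By (4), $a\ge0.105-o(1)$. Since $u\in F$ implies $|y/p_1|_1\le1/8$, we have $b\le0.02+o(1)$. We therefore accept with probability at least $2/3-o(1)$.

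On uniform inputs, a fresh $y$ is independent of $x$ and $H$. Then $b=(3/4+o(1))a$, and we accept with probability $o(1)$.

The total running time is $\operatorname{poly}(d)\,e^{O(n^{3/4})}<2^{n^{0.9}}$. This contradicts the subexponential version of Assumption 3.1. ∎
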